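# The Exact Zero-Signal Error of Denoising by K-Term Approximation with Very Large Frames

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A denoiser that returns the best $K$-term approximation of its input, using a frame of $M$ vectors in $\mathbb R^N$, keeps part of the noise. Earlier bounds on this part depend only on how many subspaces the frame generates. This paper determines the largest mean energy that any frame keeps from pure white Gaussian noise of variance $\sigma^2$. The result holds when $2\le K\le N^{1/20}$ and $M^{-2K/N}$ stays away from 0 and 1. The energy is then of order $N\sigma^2$, and it is found to within $o(\sigma^2)$. The answer is strictly below the rate-distortion and union bounds, involves the Dirichlet measure of a permutohedron, and is attained by random frames.

## 1. HOW MUCH NOISE A SPARSE APPROXIMATION KEEPS

Let $x\in\mathbb R^N$ be a linear combination of $K$ vectors from $U=\{u_1,\dots,u_M\}$, observed as $y=x+d$ with $d\sim\mathcal N(0,\sigma^2I_N)$. The maximum likelihood estimate $\hat x$ projects $y$ onto the nearest of the $J=\binom MK$ candidate subspaces. Its error per component is $E(x)=N^{-1}\mathbb E\|\hat x-x\|^2$. In particular, $E(0)$ measures how well the frame fits pure noise.

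For large $N$ and small $K/N$, the rate-distortion argument of Fletcher and Ramchandran [1, Theorem 2] gives, for every frame,

$$E(0)\le\sigma^2\Big[1-J^{-2/(N-K)}\Big(\frac KN\Big)^{K/(N-K)}\Big(1-\frac KN\Big)\Big].\tag{1}$$

The main result here, Theorem 2, replaces (1) by the best possible bound, up to $o(\sigma^2/N)$, when $2\le K\le N^{1/20}$ and $K\ln M$ is of order $N$. For these $K$, this is the range of $M$ in which the bracket in (1) stays away from 0 and 1. Such frames are very large. Sparsity proportional to $N$ is not covered.

Counting subspaces misses two effects. First, a $K$-term fit cannot contain a subset of terms that fits better than its own size allows. This rules out all but a fraction $\omega$ of the directions in a typical subspace. Second, neighborhoods of the remaining directions must overlap at least as much, asymptotically, as independent ones would.

### 1.1. Related work

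The argument of [1] was developed further in [2]. Akçakaya and Tarokh [3], for complex frames, and Mulayoff and Michaeli [4], for real frames, use the union bound over spherical neighborhoods of the subspaces. These are the closest universal bounds. The average-case construction in [4] exceeds the lower bound there on the frame size by a factor of order $N/K$. Random frames of proportional size were studied by the replica method in [5]. The case $K=1$ is a question about partial covering by caps, discussed in [6], and is not treated here.

Several ideas in the proofs are borrowed. Restricting a count to configurations without exceptional parts is a standard truncation, and [7] uses it for flats spanned by random points. Lemma 3 is the regularized Tyler scaling [8], a relative of Forster's transform [9]. Lemma 5 is a one-sided Šidák-type inequality, related to those of Szarek and Werner [10] and Nakamura and Tsuji [11]. Exponential tilting is used for a similar purpose by Mulgund [12]. An asymptotic version with a common threshold, combined with conditioning and Jensen's inequality, appears in [13, Appendix B.1]. The forms needed here are proved below.

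## 2. ERROR ANALYSIS

The family $U$ may be any $M$ vectors in $\mathbb R^N$. For $S\subset\{1,\dots,M\}$, let $V_S$ be the span of $\{u_i:i\in S\}$ and $P_S$ the projection onto it. For a unit vector $v$, put $\beta_S(v)=\|v-P_Sv\|^2$. The direction $z=d/\|d\|$ is uniform and independent of $\|d\|$, so

$$E(0)=\sigma^2(1-\mathbb E\beta_U),\qquad \beta_U=\min_{|S|=K}\beta_S(z).$$

Fix $D_0\in(0,1/2)$, and assume throughout that $N\to\infty$ with

$$2\le K\le N^{1/20},\qquad D:=M^{-2K/N}\in[D_0,1-D_0].\tag{2}$$

Positive constants $c,C$ depend only on $D_0$. All $o(1)$ terms are uniform in $K$, $M$ and $U$.

For $q\in\mathbb R^K$, write $q(T)=\sum_{i\in T}q_i$. Define

$$W(k)=\frac{1-D^{k/K}}{1-D},\qquad \Pi=\Big\{q:\ \sum_iq_i=1,\ \ q(T)\le W(|T|)\text{ for all }T\Big\}.$$

This is the permutohedron generated by the geometric sequence $W(k)-W(k-1)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^K$, and let $\theta^2$ be its vector of squared coordinates. Set

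$$\omega=\mathbb P(\theta^2\in\Pi),\qquad a=\ln\frac{\omega\,\big(N(1-D)/2\big)^{K/2-1}}{K!\;\Gamma(K/2)\;D^{K/2}},\qquad X_U=\frac{N(D-\beta_U)}{2D}-a .$$

A *random frame* consists of independent uniform unit vectors. The first theorem identifies the extremal distribution of the fit.

**Theorem 1.** *Under (2), for each fixed real $s$,*

$$\inf_U\mathbb P(X_U<s)=\exp(-e^{-s})+o(1).$$

*For a random frame, $\mathbb P(X_U<s)$ has the same limit.*

The second theorem gives the error. Here $\gamma$ is Euler's constant.

**Theorem 2.** *Under (2),*

$$\sup_UE(0)=\sigma^2\Big[1-D+\frac{2D}{N}\big(a+\gamma+o(1)\big)\Big].\tag{3}$$

*With probability tending to one, a random frame attains the supremum to within $o(\sigma^2/N)$.*

Some comments follow.

- **The case $K=2$.** Here
$$\omega=\frac2\pi\arcsin\frac{1-\sqrt D}{1+\sqrt D},\qquad a=\ln\frac{\omega}{2D}.$$
The bound (1) has $\ln N+O(1)$ where (3) has the bounded quantity $a+\gamma$.

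- **The union bound.** Integrating the union bound behind [3, 4], with no further loss, gives (3) with $\gamma$ replaced by $1+\ln(1/\omega)$. Theorem 2 therefore lowers the bound on the total energy by
$$2D\sigma^2\big(1-\gamma+\ln(1/\omega)+o(1)\big).$$
Every coordinate of a point of $\Pi$ is at least $c/K$, so $\omega\le2e^{-cK}$. The gain thus grows at least linearly in $K$.

- **Counting alone cannot give (3).** For $J$ independent uniform subspaces, $\gamma$ is replaced by $\gamma+\ln(1/\omega)$. The factor $\omega$ is the cost of building all the subspaces from the same $M$ vectors.

- **Nonzero signals.** The proof in [1] treats only $x=0$, taking $E(x)\le E(0)$ for granted. This inequality can fail. For an orthonormal basis, $K=1$ and $x=\sigma\sqrt{\ln N}\,u_1$, a wrong coordinate is chosen with probability tending to one. Then $NE(x)\ge(3-o(1))\sigma^2\ln N$, while $NE(0)\sim2\sigma^2\ln N$.

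- **A bound for every signal.** For all $K$-sparse $x$,
$$E(x)\le4\big(K\sigma^2/N+\sup_UE(0)\big).$$
This is the usual least squares argument. If $x\in V_S$ and $\hat x\in V_T$, then $\|y-\hat x\|\le\|d\|$ gives $\|\hat x-x\|\le2\|P_{S\cup T}d\|$. The space $V_{S\cup T}$ is the orthogonal sum of $V_S$ and a span of $K$ vectors from $(I-P_S)U$. Exactness is claimed only for $x=0$.

### 2.1. Preliminary estimates

Let $F_{n,k}$ be the distribution function of the squared distance from a uniform unit vector in $\mathbb R^{n+k}$ to a fixed $k$-dimensional subspace. Put $F=F_{N-K,K}$.

**Lemma 1.** *(a) If $n,k\ge1$ and $n+k\le N$, then $F_{n,k}(t)\le N^kt^{n/2}$.*

*(b) Suppose $|t-D|=O(K\ln N/N)$, and let $\beta$ have distribution $F$. The density of $\xi=N(t-\beta)/(2t)$ is $(1+o(1))F(t)e^{-\xi}$ on bounded sets, and at most $2F(t)e^{-\xi/2}$ for $\xi\ge0$. Moreover,*

$$F(t)=(1+o(1))\,\frac{t^{(N-K)/2}\big(N(1-t)/2\big)^{K/2-1}}{\Gamma(K/2)}.$$

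*Proof.* The density of $F_{n,k}$ is $t^{n/2-1}(1-t)^{k/2-1}/\mathrm B(n/2,k/2)$. For $k\ge2$, part (a) follows by dropping the factor $(1-t)^{k/2-1}$. For $k=1$, use $F_{n,1}(t)\le F_{n,2}(t)=t^{n/2}$.

In (b), the ratio of the density at $t-2t\xi/N$ to the density at $t$ is

$$\Big(1-\frac{2\xi}N\Big)^{(N-K)/2-1}\Big(1+\frac{2t\xi}{N(1-t)}\Big)^{K/2-1}.$$

This tends to $e^{-\xi}$ locally uniformly, and is at most $e^{-\xi/2}$ for $0\le\xi\le N/2$. Integrate, and use $\Gamma(N/2)/\Gamma((N-K)/2)=(N/2)^{K/2}(1+O(K^2/N))$. ∎

For real $\eta$, let $\Pi_\eta$ be the set of probability vectors with $q(T)\le W(|T|)+\eta$ for all nonempty proper $T$. For $Z\subset\{1,\dots,K\}$, define $\Pi_\eta^Z$ by keeping only the constraints in which $T\cap Z=\emptyset$ or $T\supset Z$.

**Lemma 2.** *There is $c_1=c_1(D_0)>0$ such that:*

*(a) $\mathbb P(\theta^2\in\Pi_\eta)=\omega(1+O(K^2|\eta|))$ for $|\eta|\le2c_1K^{-2}$;*

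*(b) $\omega\ge(c/K)^K$;*

*(c) $\mathbb P(\theta^2\in\Pi^Z_\eta)\le(CK^2)^{|Z|}\omega$ for $Z\ne\emptyset$ and $0\le\eta\le c_1K^{-2}$.*

*Proof.* (a) On $[0,1]$, the function $(1-D^u)/(1-D)$ has first derivative in $[c,C]$ and second derivative at most $-c$. Hence all coordinates of points of $\Pi$ lie in $[c/K,C/K]$, and

$$W(k)-k/K\ge c/K\qquad(0<k<K).\tag{4}$$

By (4), $\Pi_\eta$ lies between the dilates of $\Pi$ about $(1/K,\dots,1/K)$ with factors $1\pm CK|\eta|$. These dilations change each coordinate by a relative amount $O(K|\eta|)$. The density of $\theta^2$ is proportional to $\prod q_i^{-1/2}$. So the density ratio and the Jacobian are both $1+O(K^2|\eta|)$.

(b) The Dirichlet$(\frac12,\dots,\frac12)$ law on $r$ coordinates has density at least $\Gamma(r/2)(r/\pi)^{r/2}/\Gamma(r)\ge c^r$ relative to the uniform law on the simplex. The $\ell_1$ ball of radius $\kappa\le1$ about the center contains the dilate of the simplex by $\kappa/2$. That ball therefore has probability at least $(c\kappa)^r$. Take $r=K$ and $\kappa=c/K$, and use (4).

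(c) Let $r=|Z|$, and obtain $\bar q$ from $q=\theta^2$ by averaging the coordinates in $Z$. Membership of $q$ in $\Pi_\eta^Z$ depends only on $\bar q$. It also implies $\bar q\in\Pi_\eta$. Indeed, if $|T\cap Z|=j$, concavity of $W$ gives

$$\bar q(T)=(1-j/r)\,q(T\setminus Z)+(j/r)\,q(T\cup Z)\le W(|T|)+\eta.$$

The vector $(q_i/q(Z))_{i\in Z}$ is Dirichlet$(\frac12,\dots,\frac12)$ and independent of $\bar q$. If it lies within $\kappa=c_1K^{-2}$ of the center in $\ell_1$, and $q\in\Pi^Z_\eta$, then $q\in\Pi_{2\kappa}$. Thus

$$(c\kappa)^r\,\mathbb P(\theta^2\in\Pi_\eta^Z)\le\mathbb P(\theta^2\in\Pi_{2\kappa})\le C\omega.\qquad∎$$

Lemma 2(b) gives $|a|\le CK\ln N$, and hence $|X_U|\le CN$. Put $t_s=D(1-2(a+s)/N)$, so that $X_U\ge s$ exactly when $\beta_U\le t_s$. Since $J=(1+o(1))D^{-N/2}/K!$, Lemma 1 gives

$$J\omega F(t_s)=(1+o(1))e^{-s}\quad(|s|\le\ln N),\qquad J\omega F(t_s)\le Ce^{-s/3}\quad(s\ge0).\tag{5}$$

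The proofs use the parameters

$$m=N^{3/4},\qquad\tau=2\sqrt{m/N},\qquad\delta=\tau/K.$$

By (2), they satisfy

$$K^2\tau\to0,\qquad K^7/(m\delta^2)\to0,\qquad K\ln N=o(m).\tag{6}$$

Suppose a matrix $B$ has $K$ unit columns whose pairwise inner products are at most $\delta$ in absolute value. Then $\tilde B=B(B^{\mathsf T}B)^{-1/2}$ has orthonormal columns and the same range. In operator norm,

$$\|B^{\mathsf T}B-I\|\le\tau,\qquad\|\tilde B-B\|\le\tau.\tag{7}$$

Finally, when $\dim V_S=K$, write a unit vector as

$$v=\sqrt{1-\beta_S(v)}\,\theta_S(v)+\sqrt{\beta_S(v)}\,\zeta_S(v),$$

with unit vectors $\theta_S\in V_S$ and $\zeta_S\in V_S^\perp$. For uniform $v$, the quantities $\beta_S,\theta_S,\zeta_S$ are independent, and the last two are uniform on their spheres.

## 3. RANDOM FRAME ANALYSIS

This section shows that random frames fit the noise at least as well as the theorems assert.

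**Proposition 1.** *Under (2), for a random frame and uniformly in $|s|\le\ln N$,*

$$\mathbb P(X_U<s)\le\exp\big(-(1-o(1))e^{-s}\big)+Ce^{-cm}.$$

*Proof.* Put $t=t_s$ and $p=F(t)$. For $|S|=K$, let $I_S$ indicate that

$$\beta_S(z)\le t,\qquad\text{and}\qquad\beta_T(z)\ge D^{|T|/K}+\tau\ \text{ for all }\emptyset\ne T\subsetneq S.$$

We first estimate $\mu=\sum_S\mathbb EI_S$. The matrix $B=(u_i)_{i\in S}$ satisfies the hypothesis of (7) except with probability at most $K^2/(N\delta^2)=o(1)$. Fix such a $B$, and put $q=(\tilde B^{\mathsf T}\theta_S(z))^2$, which has the law of $\theta^2$. By (7),

$$1-\beta_T=(1-\beta_S)\|P_T\theta_S\|^2\le(1-\beta_S)\big(q(T)+C\tau\big).$$

So for a large enough constant $C'$, we have $I_S=1$ whenever $t-\tau\le\beta_S\le t$ and $q\in\Pi_{-C'\tau}$. These two events are independent. By Lemmas 1 and 2, their probabilities are $(1-o(1))p$ and $(1-o(1))\omega$. With (5), this yields

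$$(1-o(1))e^{-s}\le\mu\le Jp\le e^{CK\ln N}.$$

By rotation invariance we may now fix $z$. Then $I_S$ is independent of the family $\{I_{S'}:S'\cap S=\emptyset\}$. In this situation, the Chen–Stein bound [14, Theorem 1] states that

$$\Big|\mathbb P\Big(\sum_SI_S=0\Big)-e^{-\mu}\Big|\le\sum_{S\cap S'\ne\emptyset}\mathbb EI_S\,\mathbb EI_{S'}+\sum_{S\cap S'\neq\emptyset,\ S\ne S'}\mathbb E(I_SI_{S'}).$$

The first sum is at most $\mu^2K^2/M\le e^{-cm}$, because $\ln M\ge cN/K$.

For the second sum, let $T=S\cap S'$ have size $k$, and condition on the vectors indexed by $S$. The $K-k$ new vectors, projected onto $V_T^\perp$, span a uniform subspace. Hence $\beta_{S'}/\beta_T$ has distribution $F_{N-K,K-k}$. On $\{I_S=1\}$, Lemma 1(a) bounds the conditional probability that $I_{S'}=1$ by

$$N^K\Big(\frac{t}{D^{k/K}+\tau}\Big)^{(N-K)/2}\le M^{-(K-k)}e^{CK\ln N-cN\tau}.$$

For given $S$ and $k$, there are at most $2^KM^{K-k}$ choices of $S'$. The second sum is therefore at most $\mu K2^Ke^{CK\ln N-cN\tau}\le e^{-cm}$. Since $X_U<s$ forces $\sum_SI_S=0$, the proposition follows. ∎

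## 4. PROOF OF THEOREMS 1 AND 2

It remains to bound $\mathbb P(\beta_U\le t)$ from above for an arbitrary $U$.

We may assume that every $N$ vectors of $U$ are linearly independent. Such families are dense. Also, $\beta_U$ is upper semicontinuous in $U$, being an infimum of continuous functions, and it has no atoms in $(0,1)$. Fatou's lemma then passes any uniform upper bound to all $U$.

### 4.1. Making most subsets nearly orthogonal

**Lemma 3.** *There is a symmetric matrix $0\prec\Lambda\preceq I$ with $\operatorname{tr}(I-\Lambda^2)=m$ such that the unit vectors $w_i=\Lambda u_i/\|\Lambda u_i\|$ satisfy $M^{-1}\sum_iw_iw_i^{\mathsf T}\preceq I/m$.*

*Proof.* On positive definite matrices $A$, consider

$$\frac mM\sum_i\ln(u_i^{\mathsf T}Au_i)-\ln\det A+\operatorname{tr}A.$$

Apply Hadamard's inequality to each $N$-subset of $U$ and average. This gives

$$M^{-1}\sum_i\ln(u_i^{\mathsf T}Au_i)\ge N^{-1}\ln\det A-C_U$$

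for some finite $C_U$. The function is thus at least $\operatorname{tr}A-(1-m/N)\ln\det A-mC_U$, so it has a positive definite minimizer $A$. With $\Lambda=A^{1/2}$, stationarity reads

$$I-\Lambda^2=\frac mM\sum_iw_iw_i^{\mathsf T}.$$

All the claims follow from this identity. ∎

For each $K$-subset $S$, build an exceptional set $Z=Z(S)\subset S$. Start from $Z=\emptyset$, and repeat the following steps until neither applies:

- Add an index $i\in S\setminus Z$ for which the projection of $w_i$ onto $\operatorname{span}\{w_j:j\in Z\}$ has norm above $\delta$.
- Add two distinct indices $i,j\in S\setminus Z$ with $|\langle w_i,w_j\rangle|>\delta$.

Suppose the final set has size $r\ge1$. In order of insertion, at least $r/2$ of its vectors have a projection of norm above $\delta$ onto the span of their predecessors.

Now sample $K$ indices independently and uniformly. By Lemma 3 and Markov's inequality, each such event has conditional probability at most $K/(m\delta^2)$. There are at most $K^r$ ordered lists of positions, and at most $2^r$ ways to mark where the events occur. The sampled indices are distinct with probability at least $1/2$. Therefore

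$$\#\{S:|Z(S)|=r\}\le2J\Big(\frac{4K^3}{m\delta^2}\Big)^{r/2}.\tag{8}$$

Let $B=B_S$ have columns $w_i$ for $i\in S\setminus Z$. For its columns indexed by $Z$, take an orthonormal basis of $\operatorname{span}\{w_i:i\in Z\}$. Then $B$ satisfies (7) and has range $\Lambda V_S$.

Put $\Delta=(I-\Lambda^2)^{1/2}$. The map $\tilde B^{\mathsf T}\Lambda:V_S\to\mathbb R^S$ has a polar decomposition $O_SH$, where $O_S$ is an isometry and $0\prec H\preceq I$. For $v\in V_S$ we have $\|Hv\|=\|\Lambda v\|$, and so

$$\|(I-H)v\|^2\le\|v\|^2-\|Hv\|^2=\|\Delta v\|^2.$$

Likewise $\|(I-\Lambda)v\|\le\|\Delta v\|$. Together with (7), these give

$$\|O_Sv-B^{\mathsf T}v\|\le2\|\Delta v\|+\tau\|v\|\qquad(v\in V_S).\tag{9}$$

### 4.2. Admissible directions

For a large constant $C_2$, define

$$\Omega_S=\big\{v\in V_S:\ \|v\|=1,\ (O_Sv)^2\in\Pi^{Z(S)}_{C_2\tau}\big\},$$

and let $\omega_S$ be its normalized spherical measure. Lemma 2, (8) and (6) give

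$$\sum_S\omega_S\le J\omega\Big[1+O(K^2\tau)+2\sum_{r\ge1}\Big(\frac{CK^7}{m\delta^2}\Big)^{r/2}\Big]=(1+o(1))J\omega.\tag{10}$$

The next lemma shows that, apart from rare events, a good fit uses a direction in $\Omega_S$.

**Lemma 4.** *There are events $\mathcal G$ and $\mathcal G_S$, each of probability at least $1-Ce^{-cm}$, with $\mathcal G_S$ depending only on $\zeta_S(z)$, such that the following holds. On $\mathcal G\cap\mathcal G_S\cap\{\beta_S(z)\le D+\tau\}$, every unit vector $z'$ with $\|z'-z\|\le\tau$ satisfies $\theta_S(z')\in\Omega_S$.*

*Proof.* Let $P^w_T$ be the projection onto $\operatorname{span}\{w_i:i\in T\}$. Let $\mathcal G$ be the event that $\|\Delta z\|\le\tau$ and

$$\|P_T^wz\|^2\le1-D^{|T|/K}+\tau\quad\text{for all }T\subset\{1,\dots,M\}\text{ with }|T|\le K.\tag{11}$$

Let $\mathcal G_S$ be the event that $\|\Delta\zeta_S\|\le\tau$ and $\|B^{\mathsf T}\zeta_S\|\le\tau$.

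By Lemma 1(a), (11) fails with probability at most

$$\sum_{k=1}^KM^kN^k(D^{k/K}-\tau)^{(N-k)/2}\le e^{CK\ln N-cN\tau}\le e^{-cm}.$$

The three norms $\|\Delta z\|$, $\|\Delta\zeta_S\|$ and $\|B^{\mathsf T}\zeta_S\|$ are 2-Lipschitz on their spheres. Their means are at most $\sqrt{m/(N-K)}\le0.6\tau$. By Lévy's concentration inequality, each exceeds $\tau$ with probability at most $Ce^{-cN\tau^2}\le Ce^{-cm}$.

On $\mathcal G\cap\mathcal G_S$ we have $\|\Delta P_Sz\|\le2\tau$ and $\|B^{\mathsf T}(z-P_Sz)\|\le\tau$. Hence (9) gives

$$\|O_SP_Sz-B^{\mathsf T}z\|\le6\tau.$$

Let $T\subset S$ contain $Z$ or be disjoint from it. The columns of $B$ indexed by $T$ then span the range of $P_T^w$. By (7) and (11),

$$\sum_{i\in T}(O_SP_Sz)_i^2\le1-D^{|T|/K}+C\tau.$$

Dividing by $\|P_Sz\|^2\ge1-D-\tau$ gives $(O_S\theta_S(z))^2\in\Pi^Z_{C\tau}$. Finally, $\|\theta_S(z')-\theta_S(z)\|\le C\tau$, so the claim holds for a large enough $C_2$. ∎

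Take $z'=z$ in Lemma 4, and use the independence of $\beta_S,\theta_S,\zeta_S$. With (5), (10) and Lemma 2(b), this gives a tail bound for all $s\ge0$:

$$\mathbb P(X_U\ge s)\le Ce^{-cm}+F(t_s)\sum_S(\omega_S+Ce^{-cm})\le Ce^{-cm}+Ce^{-s/3}.\tag{12}$$

### 4.3. Avoiding small Gaussian half-spaces

Let $g$ denote a standard normal variable, and put $Q(h)=\mathbb P(g>h)$.

**Lemma 5.** *There is a function $\kappa(h)\to0$ as $h\to\infty$ with the following property for large $h$. Let $G$ be a standard Gaussian vector in any dimension, let $e_j$ be finitely many unit vectors, and let $h_j\ge h$. Then*

$$\mathbb P\big(\langle G,e_j\rangle\le h_j\text{ for all }j\big)\ge\exp\Big(-(1+\kappa(h))\sum_jQ(h_j)\Big).$$

*Proof.* For a convex neighborhood $R$ of the origin, and for $h>0$, define

$$\nu(R)=\inf_\ell\mathbb E\big[e^{\langle\ell,G\rangle}1_R(G)\big],\qquad\nu_h=\inf_{\lambda\ge0}\mathbb E\big[e^{\lambda g}1_{g\le h}\big].$$

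Then $\nu(R)\le\mathbb P(G\in R)$, and $\nu$ of the whole space is 1. We claim that for every unit vector $e$,

$$\nu\big(R\cap\{\langle\cdot,e\rangle\le h\}\big)\ge\nu(R)\,\nu_h.\tag{13}$$

Fix $\ell$. The function $f(u)=\mathbb E[e^{\langle\ell,G\rangle}1_R(G)\mid\langle G,e\rangle=u]$ is positive near 0, and it is log-concave by Prékopa's theorem. Put

$$f_\lambda(u)=e^{-\lambda u}f(u),\qquad b_\lambda=\mathbb Ef_\lambda(g)\ge\nu(R).$$

For (13), it suffices to find $\lambda\ge0$ with

$$\mathbb E\big[(f_\lambda(g)-b_\lambda)e^{\lambda g}1_{g\le h}\big]\ge0,\tag{14}$$

because (14) gives $\mathbb E[f(g)1_{g\le h}]\ge b_\lambda\nu_h$.

Let $k(\lambda)=\mathbb E[(f_\lambda(g)-b_\lambda)1_{g\le h}]$. If $k(0)\ge0$, take $\lambda=0$. Otherwise, note that $k(\lambda)/b_\lambda\to Q(h)>0$ as $\lambda\to\infty$, and choose $\lambda>0$ with $k(\lambda)=0$.

For this $\lambda$, the function $f_\lambda-b_\lambda$ has zero Gaussian integral on each side of $h$. The interval $\{f_\lambda\ge b_\lambda\}$ must therefore contain a point beyond $h$. So on $(-\infty,h]$, the function changes sign at most once, from negative to nonnegative. Weighting it by the increasing function $e^{\lambda u}$ gives (14).

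By induction, the probability in the lemma is at least $\prod_j\nu_{h_j}$. It remains to show that $\nu_h\ge1-(1+o(1))Q(h)$ as $h\to\infty$. The expectation defining $\nu_h$ equals $e^{\lambda^2/2}(1-Q(h-\lambda))$. For large $h$, there are three cases:

- If $\lambda\le h^{-2}$, it is at least $1-Q(h-h^{-2})=1-(1+o(1))Q(h)$.
- If $h^{-2}\le\lambda\le h/2$, it is at least $e^{h^{-4}/2}(1-Q(h/2))\ge1$.
- If $\lambda\ge h/2$, it is at least $e^{h/2}\,\mathbb P(1\le g\le h)\ge1$. ∎

### 4.4. Proof of Theorem 1

Fix $s$, and put $t=t_s$ and $p=F(t)$. Fix also a large number $L$; error terms in this subsection may depend on $s$ and $L$.

Generate $z$ in two stages. Let $z'$ be a uniform unit vector, let $G$ be standard Gaussian in $z'^\perp$, and set

$$z=\frac{z'+\varepsilon G}{\|z'+\varepsilon G\|},\qquad\varepsilon=\frac LN\sqrt{\frac t{1-t}}.$$

By rotation invariance, $z$ is uniform. Also, $\|z-z'\|\le\tau$ with probability $1-o(1)$.

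Define $A_S=\{\beta_S(z)\le t\}$ and $Y_S=\{\theta_S(z')\in\Omega_S\}$. We have $\sum_S\mathbb P(A_S\setminus\mathcal G_S)\le CJpe^{-cm}=o(1)$. Lemma 4 therefore gives

$$\mathbb P(X_U\ge s)\le\mathbb P\Big(\bigcup_S(A_S\cap Y_S)\Big)+o(1).\tag{15}$$

Next we approximate $A_S$ by a half-space in $G$. Put $\beta'=\beta_S(z')$, and define

$$\xi'=\frac{N(t-\beta')}{2t},\qquad\xi=\frac{N(t-\beta_S(z))}{2t},\qquad g_S=\big\langle G,\ \sqrt{\beta'}\,\theta_S(z')-\sqrt{1-\beta'}\,\zeta_S(z')\big\rangle.$$

Given $z'$, the variable $g_S$ is standard normal, and

$$\beta_S(z)=\frac{\big(\sqrt{\beta'}-\varepsilon\sqrt{1-\beta'}\,g_S\big)^2+\varepsilon^2\chi_1}{1+\varepsilon^2(g_S^2+\chi_1+\chi_2)}.\tag{16}$$

Here $\chi_1$ and $\chi_2$ are chi-square variables with $N-K-1$ and $K-1$ degrees of freedom, independent of each other and of $g_S$. Expanding (16) gives

$$\xi=\xi'+Lg_S-L^2/2+o_{\mathbb P}(1),\tag{17}$$

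uniformly over $z'$ with $-L^2\le\xi'\le0$. Accordingly, define

$$H_S=\{-L^2\le\xi'\le0,\ \ g_S>L/2-\xi'/L\}.$$

Recall that $A_S=\{\xi\ge0\}$. Lemma 1(b) and (17) give

$$\mathbb P(H_S\setminus A_S)=o(p),\qquad\mathbb P(H_S)=p\,(i_L+o(1)),\qquad i_L=\int_{-L^2}^0e^{-u}Q\Big(\frac L2-\frac uL\Big)du.$$

Since $\mathbb P(A_S)=p$, it follows that $\mathbb P(A_S\setminus H_S)=p(1-i_L+o(1))$.

Taken over the whole real line, the integral defining $i_L$ would equal $\mathbb Ee^{Lg-L^2/2}=1$. The part with $u>0$ is at most $Q(L/2)$. Using $Q(h)\le e^{-h^2/2}$, the part with $u<-L^2$ is at most $\sqrt{2\pi}\,L\,Q(L/2)$. Thus $i_L\le1$, and $i_L\to1$ as $L\to\infty$.

By (16), the triple $(\xi',g_S,\xi)$ is independent of $\theta_S(z')$. So (5) and (10) yield

$$\sum_S\mathbb P(H_S\cap Y_S)\le e^{-s}+o(1),\qquad\sum_S\mathbb P\big((A_S\setminus H_S)\cap Y_S\big)\le(1-i_L)e^{-s}+o(1).\tag{18}$$

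Given $z'$, each event $H_S\cap Y_S$ is either empty or a half-space in $G$ at distance at least $L/2$ from the origin. Apply Lemma 5 conditionally on $z'$, and then Jensen's inequality. With (18), this shows that none of these events occurs with probability at least

$$\exp\big(-(1+\kappa(L/2))e^{-s}\big)-o(1).$$

Combining this with (15) and (18),

$$\mathbb P(X_U<s)\ge\exp\big(-(1+\kappa(L/2))e^{-s}\big)-(1-i_L)e^{-s}-o(1),$$

uniformly in $U$. Let $N\to\infty$ and then $L\to\infty$. This proves the lower bound in Theorem 1 for every frame. Proposition 1 supplies the matching upper bound for random frames, and hence for the infimum. ∎

### 4.5. Proof of Theorem 2

By the definition of $X_U$,

$$E(0)=\sigma^2\Big[1-D+\frac{2D}N(a+\mathbb EX_U)\Big],\qquad\mathbb EX_U=\int_0^\infty\mathbb P(X_U\ge s)\,ds-\int_{-\infty}^0\mathbb P(X_U<s)\,ds.$$

The distribution function $\exp(-e^{-s})$ has mean $\gamma$. Since $|X_U|\le CN$, terms of size $e^{-cm}$ contribute $o(1)$ to either integral.

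For an arbitrary sequence of frames, (12) dominates the first integrand. Theorem 1 and Fatou's lemma then give $\sup_U\mathbb EX_U\le\gamma+o(1)$.

For a random frame, Proposition 1 bounds the second integrand by $\exp(-e^{-s}/2)+Ce^{-cm}$ on $[-\ln N,0]$. By monotonicity, that integrand is at most $Ce^{-cm}$ for $s<-\ln N$. Dominated convergence and Theorem 1 show that $\mathbb EX_U$, averaged over the frame, tends to $\gamma$. This proves (3).

The gap between $\sup_U\mathbb EX_U$ and the value for a random frame is nonnegative and has mean $o(1)$. By Markov's inequality, it tends to zero in probability. ∎

## 5. REFERENCES

[1] A. K. Fletcher and K. Ramchandran, "Estimation error bounds for denoising by sparse approximation," *Proc. IEEE ICIP*, 2003.

[2] A. K. Fletcher, S. Rangan, V. K. Goyal and K. Ramchandran, "Denoising by sparse approximation: Error bounds based on rate-distortion theory," *EURASIP J. Appl. Signal Process.*, article 26318, 2006.

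[3] M. Akçakaya and V. Tarokh, "Performance bounds on sparse representations using redundant frames," arXiv:cs/0703045.

[4] R. Mulayoff and T. Michaeli, "On the minimal overcompleteness allowing universal sparse representation," arXiv:1804.04897.

[5] Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima, "Sparse approximation based on a random overcomplete basis," arXiv:1510.02189.

[6] S. Hoehner and C. Thäle, "Central limit theorem for random partial sphere coverings in high dimensions," arXiv:2604.07711.

[7] "Planks through points: covering by spanned flats, optimal and random," arXiv:2612.32629.

[8] Y. Sun, P. Babu and D. P. Palomar, "Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[9] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

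[10] S. J. Szarek and E. Werner, "A nonsymmetric correlation inequality for Gaussian measure," *J. Multivariate Anal.*, vol. 68, 1999.

[11] S. Nakamura and H. Tsuji, "The Gaussian correlation inequality for centered convex sets and the case of equality," arXiv:2504.04337.

[12] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087.

[13] "The dimension-free query complexity of exact Gaussian tilting," arXiv:2612.35381.

[14] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: The Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.
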